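# Learning Linkage Rules Exactly from Constructed Four-Point Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

NN-linkage is a neural model for hierarchical clustering whose recurrent update mirrors the Lance–Williams (LW) recurrence. Its authors asked whether small training instances can guarantee that a desired merge rule is learned and carries over to larger inputs. We show that they can, for the model with bias-free one-hidden-layer MLPs and pairwise dissimilarities as input. The labels are trees, the regularizer is weight decay, and all weights are trained.

Take any symmetric constant-coefficient LW rule with α > 0 that keeps dissimilarities nonnegative, such as single or complete linkage. We construct three instances, each with at most four points, on which every stationary point with objective below the hinge margin executes the rule exactly on inputs of every size. For large embedding dimension, proportional width and small weight decay, subgradient descent from a standard random initialization converges to such networks with high probability.

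We then treat nonlinear rules. For a class that is dense among continuous, scale-equivariant, inversion-free rules, we construct instances with at most four points on which subgradient flow converges, with high probability, to a network that is exact at every size. This result needs large width, a sign-normalized Gaussian initialization, and a training set and weight decay chosen for the architecture.

## 1 Introduction

A linkage algorithm applies one merge rule repeatedly, so a single description serves inputs of all sizes. NN-linkage (Nerem et al., 2026) keeps this recursion and replaces the rule by a neural network (NN) acting on merge embeddings. The model is trained on small instances and then run on much larger ones. The theory given for it concerns expressivity. In particular, some choice of weights realizes each symmetric constant-coefficient LW recurrence at all sizes.

Whether training finds such weights was left open, and there are three reasons to doubt it. A tree label gives only inequalities between scores, while a rule has real coefficients. A vector embedding can carry hidden information that does no harm on small inputs and changes the output after many merges. Finally, the objective is nonconvex, so a guarantee about its global minimizers need not apply to gradient descent.

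**Our Contribution.** We overcome these obstacles for bias-free NN-linkage on dissimilarity inputs, trained with a ranking hinge loss and weight decay.

For each LW rule that is admissible in the sense of Sec. 2, three instances suffice. At any embedding dimension and width, every stationary point with objective below the hinge margin executes the rule at all sizes (Thm. 1). In large networks with small weight decay, subgradient descent from random weights converges to such points (Thm. 2). For single linkage (SL), complete linkage (CL) and WPGMA, polynomial training time already gives the correct tree on inputs with an inverse-polynomial gap (Cor. 3).

The model was designed to go beyond classical rules, so we also consider nonlinear ones. With a larger training set and sufficient width, subgradient flow learns every proper rule that is determined by minimum-norm interpolation on a finite set (Thm. 4). These rules are dense among continuous, scale-equivariant, inversion-free rules. They include every proper rule that tie-free four-point instances can force on the global minimizers of wide networks (Prop. 5). Thus whatever such instances can teach to an exact optimizer can also be taught to gradient flow.

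**Related Work.** The closest results concern graph NNs. Nerem et al. (2025) show that near-minimizers of an $\ell_0$-regularized regression loss on a few graphs approximate Bellman–Ford on all graphs. Wittig et al. (2026) extend this approach to other algorithms and to differentiable penalties. Both assume that a near-optimal loss has been reached. Fetrat Qharabagh et al. (2026) obtain exact execution by training local MLPs on binary encodings of instructions. A recent preprint (arXiv:2612.44607) extracts exact dynamic programs from given networks. We analyze the training dynamics of the whole recurrent model, with output trees as the only labels. For clustering, Balcan et al. (2017, 2020) learn the parameters of linkage families, with guarantees on the training distribution.

Designing data for a regularized learner is a form of machine teaching (Liu and Zhu, 2016). Our proofs draw on several known ideas:

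- layer balancing (Du et al., 2018);
- margin arguments near initialization (Ji and Telgarsky, 2020), followed by a phase driven by weight decay (Lyu et al., 2024);
- monotonicity of the normalized margin (Lyu and Li, 2020);
- dual certificates for ReLU teachers (Akiyama and Suzuki, 2021), and finite differences for detecting kinks (Carlini et al., 2020);
- logarithmic potentials for neuron masses (Chizat, 2022).

Minimum-norm ReLU problems can have suboptimal stationary points (Drabik et al., 2026). Our training sets are built to exclude or avoid them.

## 2 Model

**Preliminaries.** An instance is a symmetric matrix of nonnegative dissimilarities $\delta_{ij}$. A linkage algorithm repeatedly merges the closest clusters $A,B$, breaking ties by a fixed order. For each other cluster $C$ it sets $\delta(A\cup B,C)=F(x)$, where

$$x=(a+b,\ |a-b|,\ c),\qquad a=\delta(A,C),\quad b=\delta(B,C),\quad c=\delta(A,B).$$

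Since $a,b\ge c$, the triple $x$ lies in the cone

$$D=\{x\in\mathbb R^3:\ x_2,x_3\ge0,\ x_1-x_2\ge 2x_3\}.$$

Let $D^\circ$ be the part of $D$ where $x_1-x_2>2x_3$, that is, $\min(a,b)>c$. A *rule* is a continuous, positively homogeneous map $F:D\to[0,\infty)$. An instance is *tie-free* if each merge has a unique winner.

The symmetric constant-coefficient LW rules are $F(x)=\ell\cdot x$ with $\ell=(\alpha,\gamma,\beta)$. We call such a rule *admissible* if $\alpha>0$ and $F\ge0$ on $D$. SL, CL, WPGMA and median linkage are admissible.

**NN-linkage.** We use embedding dimension $d$ and two bias-free ReLU MLPs, each with one hidden layer of width $k$. The initializer reads $\delta_{ij}$ directly:

$$\psi_{i,j}=V_0[u_0\delta_{ij}]_+=\delta_{ij}v,\qquad v=V_0[u_0]_+,$$

$$\psi_{A\cup B,C}=V\big[\,U\,(\psi_{A,C}+\psi_{B,C},\ |\psi_{A,C}-\psi_{B,C}|,\ \psi_{A,B})\,\big]_+ .$$

The pair with the lowest cost $w\cdot\psi_{A,B}$ is merged. (The original model merges the highest score, which only changes the sign of $w$.) The trainable weights are $\theta=(w,V_0,u_0,V,U)$. We write $|\cdot|$ for the coordinatewise absolute value and $\|\cdot\|$ for the Euclidean or Frobenius norm.

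We say that $\theta$ *executes* $F$ if there is a $\kappa>0$ such that $w\cdot\psi_{A,B}=\kappa\,\delta(A,B)$ at every step on every instance. The network then returns the tree of $F$ on inputs of every size.

Let $V_j$ be the columns of $V$ and $u_j$ the rows of $U$. Put $J_vx=(x_1v,\ x_2|v|,\ x_3v)$, so that $J_v^\top J_v=\|v\|^2I$. A singleton pair has cost $\kappa\delta_{ij}$. A pair created by the first merge, with triple $x$, has cost $G(x)$. Here

$$\kappa=w\cdot v,\qquad G(x)=\sum_j o_j[n_j\cdot x]_+,\qquad o_j=w\cdot V_j,\quad n_j=J_v^\top u_j. \tag{1}$$

The *path norm* of a network written in this form is $\sum_j|o_j|\|n_j\|$.

**Training Objective.** We use the version of the hinge loss in which the target merge is the sole positive, as in the rings-and-disks experiment of Nerem et al. (2026). At each step of the target trajectory, each competing pair has a *margin* $M_i$, equal to its cost minus the cost of the target pair. For fixed $m>0$, the objective is

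$$\Phi(\theta)=L(\theta)+\tfrac\lambda2\|\theta\|^2,\qquad L(\theta)=\sum_i[m-M_i]_+,$$

where the sum runs over all comparisons in all training instances. The first target merge is always the closest pair. On four points the tree then determines the trajectory, so trees are the only labels needed.

Let $\partial$ denote the Clarke subdifferential. A point is *stationary* if $0\in\partial\Phi(\theta)$. A *subgradient flow* is an absolutely continuous solution of $\dot\theta\in-\partial\Phi(\theta)$.

**Learning LW Rules.** Our first result describes the loss landscape. All proofs are in App. A.

**Theorem 1 (Three instances).** *For every admissible LW rule $F$ there are three tie-free instances, with four, four and three points, that have the following property when labeled by $F$. For all $d,k\ge1$ and $\lambda>0$, every stationary point with $\Phi(\theta)<m$ executes $F$. Every such point is a global minimizer, and such points exist for all sufficiently small $\lambda$.*

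The instances evaluate $G$ on only two rays. This forces all nonzero update units to point in the same direction. Weight decay makes three ranking constraints tight, which turns the inequalities into equations for the coefficients. It also confines all embeddings to a line, so no hidden information survives.

**Theorem 2 (Convergence from random initialization).** *Fix an admissible LW rule $F$ and the instances of Thm. 1, and let $d\le k\le4d$. Draw the weights independently from centered Gaussians with variance $1/\text{fan-in}$. There is a constant $c_0>0$ such that, with probability tending to one as $d\to\infty$, the following hold for every $\lambda\in(0,c_0/d]$.*

1. *Every subgradient flow converges to a network that executes $F$.*
2. *There is an $h_0>0$ such that, for step sizes $0<h_i\le h_0$ with $\sum h_i=\infty$ and $\sum h_i^2<\infty$, subgradient descent stays bounded and all its limit points execute $F$.*

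A short initial phase brings the objective below $m$. From then on, Thm. 1 leaves only exact networks as possible limits. Exactness at all sizes is a property of the limit, but there is also a guarantee at finite times.

**Corollary 3 (Finite training time).** *Suppose also that $|\alpha+\gamma|+|\alpha-\gamma|+|\beta|\le1$, as for SL, CL and WPGMA. For each flow in Thm. 2 there are $C,\nu>0$ with the following property. At every time $t\ge1$, the network returns the tree of $F$ on each $n$-point instance with entries in $[0,1]$ in which every merge wins by at least $Cnt^{-\nu}$.*

**Learning Nonlinear Rules.** Call a rule *proper* if $F(x)>x_3$ on $D^\circ$. This is a strict form of the absence of inversions, and SL, CL and WPGMA satisfy it.

Call $F$ *norm-determined* if there is a finite $X\subset D^\circ$ with the following property. Among the networks $\sum_jo_j[n_j\cdot x]_+$ that agree with $F$ on $X$, every one of least path norm agrees with $F$ on all of $D$.

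**Theorem 4 (Nonlinear rules).** *Let $F$ be proper and norm-determined, and fix $d\ge1$ and $p\in(0,1)$. For every sufficiently large $k$ and every variance, there are $\lambda>0$ and a finite multiset of tie-free instances with at most four points, labeled by $F$, with the following property. Draw all weights i.i.d. from the centered Gaussian with that variance, and replace $w$ by $-w$ if $\kappa<0$. With probability at least $1-p$, every subgradient flow converges to a network that executes $F$.*

Here we do not exclude bad stationary points. Instead we steer the flow past them. An instance with very small dissimilarities never reaches the margin $m$, so its loss is linear in the costs. From many such instances we assemble a fixed potential whose highest peaks include the units of $F$. A few more instances adjust the heights of the peaks, but are too weak to dislodge a unit from a peak. The limit reproduces every training tree, although its hinge loss is not zero. We give no bound on the number of instances.

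**Proposition 5 (Scope of Thm. 4).**

1. *Suppose that, for some finite training set of tie-free instances with at most four points, some $\lambda>0$, some $d$ and all large $k$, every global minimizer executes $F$. Then $F$ is norm-determined.*
2. *A rule $F(x)=\sum_if_i[r_i\cdot x]_+$ is norm-determined if the planes $r_i^\perp$ are distinct and meet the interior of $D$.*
3. *Every rule with $F(x)\ge x_3$ on $D$ is a uniform limit, on $\{x\in D:x_1=1\}$, of proper norm-determined rules.*

Neither the fourth point nor the regularizer can be dropped.

**Proposition 6 (Necessity).** *Let $F$ be an admissible LW rule. If $\lambda>0$ and all training instances have at most three points, no stationary point executes $F$. If $\lambda=0$, then for every finite tie-free training set labeled by $F$, some network has zero loss and returns a wrong tree on a four-point instance.*

## 3 Example

**Complete Linkage.** For $m=0.5$, the following three metric instances satisfy the conditions in the proof of Thm. 1, with $\mu=0.01$.

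| $\delta_{12}$ | $\delta_{13}$ | $\delta_{23}$ | $\delta_{14}$ | $\delta_{24}$ | $\delta_{34}$ | Label |
|---|---|---|---|---|---|---|
| 0.3 | 0.5 | 0.4 | 0.6 | 0.4 | 0.51 | $((12)3)4$ |
| 0.3 | 0.6 | 0.4 | 0.6 | 0.4 | 0.59 | $(12)(34)$ |
| 0.02 | 0.03 | 0.04 | – | – | – | $(12)3$ |

On these data, every stationary point with objective below $0.5$ computes CL on all inputs. Such points exist whenever $0<\lambda\le0.02$.

## 4 Conclusion

Suitably chosen four-point instances make gradient training of bias-free NN-linkage converge to exact merge rules, both classical and nonlinear. Our results do not cover biases, learned point encoders, or rules that depend on cluster sizes or merge history. Average linkage and Ward's method are natural next targets. It would also be useful to know whether Thm. 4 holds with polynomially many instances.

## Appendix A. Proofs

### A.1 Tools

By the sum and chain rules (Clarke, 1983), each subgradient is a convex combination of formal gradients. In these, the derivative at zero is chosen in $[0,1]$ for $[\cdot]_+$ and in $[-1,1]$ for $|\cdot|$. Thus each comparison has a multiplier $\pi_i\in[0,1]$, equal to $1$ if $M_i<m$ and to $0$ if $M_i>m$.

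We use four standard facts about a locally Lipschitz semialgebraic function $f$.

- **(F1)** Along a subgradient flow, $\frac{d}{dt}f=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020).
- **(F2)** A bounded flow has finite length and converges to a stationary point at rate $O(t^{-\nu})$ for some $\nu>0$. This is the usual consequence of (F1) and the Łojasiewicz inequality of Bolte et al. (2007).
- **(F3)** Bounded subgradient descent with $\sum h_i=\infty$ and $\sum h_i^2<\infty$ has only stationary limit points (Davis et al., 2020).
- **(F4)** On compact sets and bounded time intervals, Euler polygons with small steps are uniformly close to flows. So are solutions of a slightly perturbed inclusion (Filippov, 1988).

Our objective $\Phi$ is semialgebraic and coercive for $\lambda>0$, so its flows are bounded.

For $x,y\in D^\circ$ with $x_3=y_3<s$, define a four-point instance $I(x,y,s)$ as follows. Set $\delta_{12}=x_3$ and $\delta_{34}=s$. Give points $3$ and $4$ the triples $x$ and $y$ relative to $\{1,2\}$. The first merge is $\{1,2\}$, and its margins are positive multiples of $\kappa$. The last merge has no competitor. For the second merge we use two cases.

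- *Upper instance:* $F(x)<\min(F(y),s)$. The label is $((12)3)4$, and the margins are $\kappa s-G(x)$ and $G(y)-G(x)$.
- *Lower instance:* $y=x$ and $s<F(x)$. The label is $(12)(34)$, and the margin $G(x)-\kappa s$ occurs twice.

**Lemma 7.** *If $\kappa>0$, every $V_j$ is a multiple of $v$, and $G=\kappa F$ on $D$, then $\theta$ executes $F$.*

*Proof.* We show by induction that $\psi_{A,B}=\delta(A,B)v$. This holds for singletons. If it holds at some step, the network selects the same merge as $F$, and each update receives $J_vx$ with $x\in D$. The output is a multiple of $v$ with cost $\kappa F(x)$, so it equals $F(x)v$. ∎

**Lemma 8.** *Let $\lambda>0$. At a stationary point, $\|w\|=\|V_0\|=\|u_0\|$. If also $\Phi<m$, then $L=0$.*

*Proof.* The loss is unchanged when $w$ is divided by $r>0$ and one of $V_0,u_0$ is multiplied by $r$. Its subgradients are orthogonal to these orbits, which gives the equal norms.

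Margins are linear in $w$, so stationarity gives $\lambda\|w\|^2=\sum_i\pi_iM_i$. If $\Phi<m$, all margins are positive. If some $M_i<m$, then $\pi_i=1$ and $\lambda\|w\|^2\ge M_i$. Hence $\Phi\ge(m-M_i)+\frac32M_i>m$, a contradiction. ∎

### A.2 Proof of Theorem 1

**Constructing the instances.** We choose linearly independent $x^+,x^-\in D^\circ$ such that $F^\pm:=F(x^\pm)>x_3^\pm$ and

$$\ell=l_+x^+-l_-x^-\quad\text{with } l_\pm>0.$$

We also choose $y\in\{x^+,2x^-\}$ with $y_3=x_3^-$ and $F(y)>F^-$.

- If $\beta\le0$, take $x^-$ in the interior of $D$, near $(1,0,0)$ and not parallel to $\ell$. For large $l$, put $y=x^+=(\ell+lx^-)/(l+\beta/x_3^-)$. Then $x_3^+=x_3^-$, and $F^+-F^-$ has the sign of $\|\ell\|^2-\beta F^-/x_3^->0$.
- If $\beta>0$, take $x^-=(1,q,0)$ with small $q>0$. For large $l$, put $x^+=x^-+\ell/l$ and $y=2x^-$.

Let $\tau=x^+\cdot x^-/\|x^+\|^2>0$. Since $x^--\tau x^+$ is orthogonal to $x^+$,

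$$\tau F^+-F^-=l_-\|x^--\tau x^+\|^2>0.$$

For $\mu>0$, put $s^+=F^+-\mu$ and $s^-=F^-+\mu$. The training set consists of the upper instance $I(x^-,y,s^-)$, the lower instance $I(x^+,x^+,s^+)$, and a three-point instance with entries $2\mu,3\mu,4\mu$. Take $\mu$ so small that:

- the first merge of each four-point instance wins by more than $\mu$;
- $F^->\mu$, $F^+>2\mu$ and $\tau s^+>s^-$;
- $s^+\ge s^-$ if $y=x^+$.

Let $\omega$ be the smaller of the distances from $x^+$ to $\mathbb Rx^-$ and from $x^-$ to $\mathbb Rx^+$. Finally, scale all the data down, including $\mu$, until

$$\kappa_*:=m/\mu\quad\text{satisfies}\quad\kappa_*^{2/3}>F^+/\omega. \tag{2}$$

This is possible because the right side is scale invariant.

Write $g_\pm=G(x^\pm)$. The margins are $\kappa\mu$, larger multiples of $\kappa$, and

$$g_+-\kappa s^+,\qquad \kappa s^--g_-,\qquad G(y)-g_-\in\{g_+-g_-,\ g_-\}.$$

All are at least $m$ when $(\kappa,g_+,g_-)=z_*:=\kappa_*(1,F^+,F^-)$.

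**Stationarity.** Let $\theta$ be stationary with $\Phi<m$. By Lem. 8, every margin is at least $m$, so $\kappa\ge\kappa_*$. If $y=x^+$, the last margin is at least $2m$. If $y=2x^-$, the last two margins sum to $\kappa s^->2m$, so at most one of them is tight.

Write the multiplier-weighted sum of the margins as $A\kappa+\pi_+g_+-\pi_-g_-$, and let $\pi_0$ be the multiplier of $\kappa\mu$. Then $\pi_0,\pi_+\ge0$. Moreover, $\pi_->0$ only if $\kappa s^--g_-=m$. Define

$$\eta(n)=\pi_+[n\cdot x^+]_+-\pi_-[n\cdot x^-]_+ .$$

Stationarity gives

$$\lambda V_j=\eta(n_j)w,\qquad \lambda u_j=o_jJ_v\xi_j,\qquad \lambda w=Av+\sum_j\eta(n_j)V_j. \tag{3}$$

Here $\xi_j=\sigma_j^+\pi_+x^+-\sigma_j^-\pi_-x^-$, where $\sigma_j^\pm\in[0,1]$ equals $1$ if $n_j\cdot x^\pm>0$ and $0$ if $n_j\cdot x^\pm<0$.

If $o_j=0$, then (3) gives $u_j=0$ and $V_j=0$. Call the other units *live*, and put $K=\|w\|\|v\|$. From (3),

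$$\lambda o_j=\|w\|^2\eta(n_j),\qquad \lambda n_j=o_j\|v\|^2\xi_j,\qquad \eta(n_j)=n_j\cdot\xi_j.$$

So for a live unit, $\eta(n_j)$ has the sign of $o_j$, the vector $n_j$ is a positive multiple of $o_j\xi_j$, and $\|\xi_j\|=\lambda/K$.

**Both multipliers are positive.** Suppose $\pi_-\le0$. Then each live unit has $o_j>0$, and $n_j$ lies in the cone spanned by $x^+$ and $x^-$. On that cone, $n\cdot x^-\ge\tau\,n\cdot x^+\ge0$. Hence $g_-\ge\tau g_+>\tau\kappa s^+>\kappa s^-$, a contradiction.

Thus $\pi_->0$ and $g_-=\kappa s^--m>0$. Some live unit therefore has $o_j>0$ and $n_j\cdot x^->0$. Since $\eta(n_j)>0$, it follows that $\pi_+>0$ and $n_j\cdot x^+>0$. Consequently $g_+=\kappa s^++m\le\kappa F^+$, and

$$\xi:=\pi_+x^+-\pi_-x^-\quad\text{satisfies}\quad\|\xi\|=\lambda/K,\quad \xi\cdot x^\pm>0.$$

**All live units are parallel.** If $o_j>0$, then $\eta(n_j)>0$ forces $\sigma_j^+=1$. Then $\xi_j\cdot x^-\ge\xi\cdot x^->0$, so $\sigma_j^-=1$ and $\xi_j=\xi$.

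If $o_j<0$, then $n_j\cdot x^->0$, so $\sigma_j^-=1$. Each value of $\sigma_j^+$ gives a contradiction:

- If $\sigma_j^+=1$, then $n_j$ points along $-\xi$, so $n_j\cdot x^-<0$.
- If $\sigma_j^+=0$, then $n_j$ points along $x^-$, so $n_j\cdot x^+>0$.
- If $0<\sigma_j^+<1$, then $\xi_j\perp x^+$. So $\xi=\xi_j+(1-\sigma_j^+)\pi_+x^+$ is strictly longer than $\xi_j$.

Therefore $G(x)=N[\xi\cdot x]_+$ for some $N>0$.

**The scale is minimal.** Since $\|\xi\|\ge\omega\pi_\pm$, we have $\pi_\pm\le\lambda/(K\omega)$. By Lem. 8, $\|w\|^3\ge K\ge\kappa\ge\kappa_*$, so (2) gives $\|w\|^2>F^+/\omega$. Taking the inner product of the last equation in (3) with $w$ gives

$$\lambda\|w\|^2=A\kappa+\pi_+g_+-\pi_-g_-=m(\pi_0+\pi_++\pi_-).$$

Now $m(\pi_++\pi_-)\le2\lambda\mu/\omega<\lambda\|w\|^2$. So $\pi_0>0$, which means $\kappa=\kappa_*$. Also $\pi_+g_+\le\lambda F^+/\omega<\lambda\|w\|^2$, so $A>0$. By (3), the vectors $v$, $w$ and all $V_j$ are then parallel.

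The tight margins now give $g_\pm=\kappa_*F^\pm$. The vectors $N\xi$ and $\kappa_*\ell$ lie in the span of $x^+,x^-$ and have the same inner products with both, so they are equal. Thus

$$G(x)=\kappa_*[\ell\cdot x]_+ , \tag{4}$$

and Lem. 7 shows that $\theta$ executes $F$.

**Global optimality.** Stationarity also makes $u_0\ge0$ and $V_0$ a rank-one matrix with rows parallel to $u_0$. Hence $\|w\|^3=K=\kappa_*$. Each live unit has $\|V_j\|=\|u_j\|$ and $o_j\|n_j\|=K\|V_j\|^2$, so (4) gives $\|V\|^2=\|U\|^2=\|\ell\|$. Therefore

$$\Phi(\theta)=\Phi_*:=\tfrac\lambda2\big(3\kappa_*^{2/3}+2\|\ell\|\big).$$

A network with one unit in each MLP attains this value with $L=0$. So whenever $\Phi_*<m$, global minimizers are stationary points with objective below $m$, and $\Phi_*$ is the minimum. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Proof of Thm. 2.* The constants $c,C>0$ depend only on the training set and $m$. Let $P(\theta)$ be the $d\times3$ matrix with columns $v$ and $V[UJ_vx^\pm]_+$. Then $z:=(\kappa,g_+,g_-)=P^\top w$.

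**Initialization.** Condition on each layer in turn and apply the law of large numbers. In probability,

$$\tfrac1dP^\top P\to\operatorname{diag}\big(\tfrac12,\tfrac16\Sigma\big),$$

where $\Sigma$ is the second-moment matrix of $([Z\cdot x^+]_+,[Z\cdot x^-]_+)$ for a standard Gaussian $Z\in\mathbb R^3$. This matrix is positive definite because $x^+$ and $x^-$ are linearly independent. So, with probability tending to one:

- the least singular value of $P$ is at least $2c\sqrt d$;
- $V_0,U,V$ have operator norms at most $C$;
- $\|w\|\le2$, $\|\theta\|^2\le Cd$ and $\|z\|\le d^{1/4}$.

Moving $\theta$ by at most $r\le1$ changes $P$ by $O(r\sqrt d)$. Hence the least singular value stays above $c\sqrt d$ on a ball of constant radius.

**Reaching a small objective.** Write the margins as $M_i=q_i\cdot z$. If $L>0$, some $\pi_i$ equals $1$. Then $z_*\cdot\sum_i\pi_iq_i\ge m$, so $\|\sum_i\pi_iq_i\|\ge m/\|z_*\|$. The $w$-component of a subgradient of $\Phi$ is $\lambda w-P\sum_i\pi_iq_i$. Inside the ball, its norm is therefore at least $c'\sqrt d$ while $L>0$.

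Initially $\Phi=O(d^{1/4})$. By (F1), the flow travels a distance $O(d^{-1/4})$ before $L$ reaches zero. So it reaches $L=0$ inside the ball, within a bounded time. At that moment $\Phi\le C\lambda d\le m/4$, provided $c_0$ is small. Part 1 follows from (F1), (F2) and Thm. 1.

**Discrete steps.** By Thm. 1, the compact set $\{m/3\le\Phi\le2m/3\}$ contains no stationary point, so subgradients are bounded away from zero on it. Hence there is a time $T$ by which every flow has $\Phi\le m/3$, whether it starts at the initialization or in $\{\Phi\le2m/3\}$.

Apply (F4) on consecutive time windows of length about $T$. For small $h_0$, the iterates have $\Phi\le m/2$ at the end of every window, and $\Phi\le2m/3$ at all times after the first window. Part 2 follows from (F3) and Thm. 1. ∎

*Proof of Cor. 3.* Let $v$ belong to the limit $\theta_\infty$, and let $\varepsilon=\|\theta(t)-\theta_\infty\|=O(t^{-\nu})$. The limit update always outputs a multiple of $v$. By (4), for all real $a,b,c$ it maps $(av,bv,cv)$ to

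$$\big[(\alpha+\gamma)\max(a,b)+(\alpha-\gamma)\min(a,b)+\beta c\big]_+\,v .$$

This scalar map is $1$-Lipschitz in the maximum norm.

Follow the merge sequence of $F$, along which all dissimilarities stay in $[0,1]$. Write each embedding of $\theta(t)$ as $rv+\zeta$ with $\zeta\perp v$. While all embeddings have norm at most $3\|v\|$, each new one has $\|\zeta\|=O(\varepsilon)$. Each merge therefore adds $O(\varepsilon)$ to the largest error $|r-\delta(A,B)|$. When $n\varepsilon$ is small, the norm bound persists and all costs are within $O(n\varepsilon)$ of $\kappa_*\delta(A,B)$. For large $C$, every merge is then chosen correctly. ∎

### A.4 Proof of Theorem 4

**A certificate.** Let $X$ witness that $F$ is norm-determined. The values on $X$ of networks with path norm at most one form the convex hull of the compact set $\{\pm([n\cdot x]_+)_{x\in X}:\|n\|=1\}$. Carathéodory's theorem and a supporting hyperplane give a representation

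$$F(x)=\sum_if_i[r_i\cdot x]_+\ \text{ on } D,\qquad \|r_i\|=1,\quad f_i\ne0,$$

of least path norm $N_*=\sum_i|f_i|$, and a vector $\Gamma\in\mathbb R^X$ such that

$$\eta(n):=\sum_x\Gamma_x[n\cdot x]_+\quad\text{satisfies}\quad|\eta(n)|\le\|n\|,\qquad \eta(r_i)=\sigma_i:=\operatorname{sign}f_i. \tag{5}$$

Write $\Gamma\cdot H=\sum_x\Gamma_xH(x)$. Then $\Gamma\cdot F=N_*$, and $|\Gamma\cdot H|$ is at most the path norm of $H$.

**The training set.** We describe instances whose entries will all be divided by $\rho^3$, for a large $\rho$. Their margins are then the expressions of App. A.1 in the variables $\bar\kappa=\kappa/\rho^3$ and $H=G/\rho^3$.

For $x\in D^\circ$, choose $y(x)$ with $F(y(x))>F(x)$ by increasing the first coordinate of $x$. This is possible because $F(1,0,0)>0$. Let $X'=X\cup y(X)$ and $X''=X'\cup y(X')$. We use three groups of instances.

*Regulators.* For each $x\in X'$, take the lower instance $I(Sx,Sx,SF(x)-m)$ and the upper instance $I(Sx,Sy(x),SF(x)+m)$. Choose $S$ so large that all margins are at least $m$ at $(\bar\kappa,H)=(1,F)$. Their total loss $h(\bar\kappa,H)$ is convex, with

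$$h(1,F)=0,\qquad h(1,H)\ge S\sum_{x\in X'}|H(x)-F(x)|.$$

*Tilts.* Take $Q$ copies of an instance, each scaled by $W/Q$. On any given bounded set of values $(\bar\kappa,H)$, all their hinges are active once $Q$ is large. Their loss is then a constant minus $W$ times the sum of the unscaled margins. Apart from multiples of $\bar\kappa$, that sum is $2H(x)$ for a lower instance and $H(y)-2H(x)$ for an upper instance.

If $\Gamma_x>0$, use a lower instance at $x$ with weight $W=\lambda\Gamma_x/2$. If $\Gamma_x<0$, choose points $x=y_0,y_1,\dots,y_T=y(x)$ on the segment from $x$ to $y(x)$, with strictly increasing values of $F$. Use an upper instance on $(y_l,y_{l+1})$ with weight $\lambda|\Gamma_x|2^{-l-1}$. These contributions telescope:

$$\sum_{l<T}2^{-l-1}\big(H(y_{l+1})-2H(y_l)\big)=-H(x)+2^{-T}H(y(x)).$$

Choose $T$ so that $\lambda\|\Gamma\|_12^{-T}\le S/2$.

*Calibration.* Add copies of the three-point instance with entries $m,2m,2m$. Each has loss $2m[1-\bar\kappa]_+$.

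Divide the objective by $\lambda$, which only rescales time. Wherever the tilts are linear, it equals, up to a constant,

$$\Psi=\tfrac12\|\theta\|^2+\Lambda[1-\bar\kappa]_+-\Gamma\cdot H+R(\bar\kappa,H).$$

Here $\Lambda$ is proportional to the number of calibration copies. The function $R$ collects the regulators, the leftover tilt terms and a multiple of $\bar\kappa-1$. It is convex and Lipschitz, depends on $H$ only on $X''$, and satisfies

$$R(1,F)=0,\qquad R(1,H)\ge\frac S{2\lambda}\sum_{x\in X}|H(x)-F(x)|. \tag{6}$$

Every subgradient $e$ of $R$ in $H$ satisfies $\sum_x|e_x|\|x\|\le\varepsilon$, where $\varepsilon=O(1/\lambda)$.

**Order of constants.** We fix the constants in the following order.

1. A small $Y_0>0$, depending only on $X''$, $\Gamma$ and the $r_i$.
2. A large $\lambda$, making $\varepsilon\ll Y_0$. This fixes $T$ and $R$.
3. The width $k$, and a compact set $\mathcal K$ of initializations.
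4. A bound $B$, and then the number $Q$ of tilt copies.
5. A small $\vartheta>0$, then a large $\rho$, and finally a large $\Lambda\ge\rho^2/\vartheta$.

Write $\Theta=(w,V_0,u_0)$, $Z=(V,U)$ and $z_j=(V_j,u_j)\in\mathbb R^{4d}$. The directions of the $z_j$ are independent and uniform. So for large $k$ there is a compact set $\mathcal K$, of probability at least $1-p$, on which:

- $\kappa>0$ and all $z_j\ne0$;
- every direction in $\mathbb R^{4d}$ is within angle $Y_0/8$ of some $z_j$.

**The fast phase.** While $\kappa<\rho^3$, speed up time by $\Lambda/\rho^3$. As $\Lambda\to\infty$, (F4) shows that the dynamics approach $\Theta'\in\partial\kappa(\Theta)$ with $Z$ constant.

Put $\omega=\kappa/\|\Theta\|^3\le3^{-3/2}$. For the limiting dynamics, (F1) and Euler's identity give

$$(\log\|\Theta\|)'=3\omega\|\Theta\|,\qquad \frac{d\log\omega}{d\log\|\Theta\|}=\frac{\|g^\perp\|^2}{3\omega^2},$$

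where $g^\perp$ is the tangential part of a subgradient of $\kappa$ at $\Theta/\|\Theta\|$. Thus $\omega$ is nondecreasing, and $\kappa$ crosses $\rho^3$ in bounded time.

Suppose $g^\perp=0$ and $\kappa>0$. Then $w\parallel v$, $V_0\propto w[u_0]_+^\top$, $u_0\ge0$, and the three blocks have equal norms. So $\omega=3^{-3/2}$. By compactness, $\|g^\perp\|$ is bounded below while $\omega$ stays away from $0$ and $3^{-3/2}$. Hence the value of $\omega$ at the crossing tends to $3^{-3/2}$ as $\rho\to\infty$, uniformly on $\mathcal K$.

For large $\rho$ and then large $\Lambda$, the true flow therefore reaches a time $t_1$ with

$$\bar\kappa=1,\qquad\|\Theta\|^2\le3\rho^2(1+\vartheta),$$

at which $Z$ is as close to its initial value as we wish.

**Equations for the units.** From now on, let $\hat w=w/\|w\|$, $\hat v=v/\|v\|$, $J=J_{\hat v}$ and $\chi=\|w\|\|v\|/\rho^3$. Renormalize $o_j=\hat w\cdot V_j$ and $n_j=J^\top u_j$, so that $H(x)=\chi\sum_jo_j[n_j\cdot x]_+$.

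Consider the region where $\frac12<\bar\kappa\le\chi<2$ and $\|Z\|<B$. Choose $Q$ so that the tilts are linear there. In this region, for almost every $t$,

$$\dot V_j=\chi\,\eta_t(n_j)\hat w-V_j,\qquad \dot u_j=\chi\,o_jJ\xi_j-u_j. \tag{7}$$

Here $\eta_t(n)=\sum_xc_x[n\cdot x]_+$, with $c=\Gamma-e$ for a subgradient $e=e(t)$ of $R$ in $H$. The vector $\xi_j$ is within $\varepsilon$ of $\partial\eta(n_j)$. It is a combination of the points $x\in X''$, with coefficient $c_x$ if $n_j\cdot x>0$ and $0$ if $n_j\cdot x<0$. In particular $n_j\cdot\xi_j=\eta_t(n_j)$, so

$$\tfrac{d}{dt}\tfrac14\|Z\|^2=c\cdot H-\tfrac12\|Z\|^2,\qquad \|V_j\|^2-\|u_j\|^2=O(e^{-2t}). \tag{8}$$

**The flow stays in the region.** In the region, $\Psi$ differs from $\frac12\|\Theta\|^2+\Lambda[1-\bar\kappa]_+$ by a quantity bounded independently of $\rho$ and $\Lambda$. Since $\Psi$ decreases, for large $\rho$ we get

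$$\tfrac12\|\Theta\|^2+\Lambda[1-\bar\kappa]_+\le\tfrac32\rho^2(1+2\vartheta).$$

Also $\|\Theta\|^2\ge3\rho^2\chi^{2/3}$. Hence $\bar\kappa$ and $\chi$ are both $1+O(\vartheta)$. It follows that $\rho/4\le\|w\|\le2\rho$ and $\|v\|\ge\rho^2/4$, and that $\Psi$ falls by only $O(\vartheta\rho^2)$ after $t_1$.

Let $\Delta(t)=\|d\hat w/dt\|+\|d\hat v/dt\|$. Then $\Delta=O(\|\dot\theta\|/\rho)$, so (F1) gives

$$\int_{t_1}\Delta^2\,dt=O(\vartheta). \tag{9}$$

Convexity of $R$ gives

$$c\cdot(F-H)\ \ge\ N_*-\Gamma\cdot H+R(\bar\kappa,H)-R(\bar\kappa,F). \tag{10}$$

By (6) and (10), there are $C_1$ and $a\in(0,1)$, depending only on $F$, $\Gamma$ and $R$, such that

$$c\cdot H\le C_1+(1-a)|\Gamma\cdot H|\le C_1+(1-a)\chi\|Z\|^2/2 .$$

For small $\vartheta$, (8) then gives $\frac d{dt}\|Z\|^2\le4C_1-a\|Z\|^2$. Choose $B$ larger than both $\sqrt{4C_1/a}$ and $1+\max_{\mathcal K}\|Z\|$. Then the flow never leaves the region.

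**Each peak keeps a unit.** Fix $i$, and let $P=(\sigma_i\hat w,\,Jr_i)/\sqrt2$. This is a unit vector with $\|\dot P\|\le\Delta$. For a unit $z=z_j$, write

$$b=\sigma_io_j,\qquad n_j=\tau r_i+\zeta\ \ (\zeta\perp r_i),\qquad y=z\cdot P=\frac{b+\tau}{\sqrt2}.$$

Put $z^\perp=z-yP$ and $Y=\|z^\perp\|/y$. At time $t_1$, choose a unit with $y>0$ and $Y\le Y_0/2$.

Take $Y_0$ so small that the following hold whenever $Y\le Y_0$. First, $b/\tau\in[\frac12,2]$. Second,

$$n_j\cdot x\ \text{ has the sign of }\ r_i\cdot x\quad\text{for all }x\in X''\text{ with }r_i\cdot x\ne0. \tag{11}$$

By (11), $\sigma_i\eta(n_j)=\tau-\phi(\zeta)$ for a positively homogeneous Lipschitz function $\phi$ on $r_i^\perp$. Letting $\zeta\to0$ along rays in (5) shows that $\phi\ge0$. Shrinking $Y_0$, we may also assume that $\phi(\zeta)\le y/10$.

Equation (7) now reads $\dot z=\chi E-z+O(\varepsilon y)$, where

$$E=\big((\tau-\phi)\sigma_i\hat w,\ \ bJ(r_i-\phi')\big)$$

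and $\phi'\in r_i^\perp$ is a subgradient of $\phi$ at $\zeta$. Using $\zeta\cdot\phi'=\phi$, we compute

$$E\cdot P=y-\frac\phi{\sqrt2},\qquad E\cdot z^\perp=-\frac{(b-\tau)^2}2-\frac{(3b-\tau)\phi}2\le0 .$$

So, for an absolute constant $C$,

$$\frac{\dot y}y\ge-\frac14-C(\varepsilon+\Delta),\qquad \dot Y\le-\frac Y2+C(\varepsilon+\Delta). \tag{12}$$

By (9) and Cauchy–Schwarz, $Y(t)\le Y_0/2+O(\varepsilon+\sqrt\vartheta)<Y_0$. The unit therefore stays in this cone forever.

**The limit.** By (F2), the flow converges to a stationary point, and $\int\Delta\,dt<\infty$. At the limit, (7) shows that each $V_j$ is parallel to $w$.

The equation for $w$ says that $w$ equals $Av$ plus a combination of the $V_j$. Its inner product with $w$ is

$$\|w\|^2=A\kappa+c\cdot H,\qquad A\kappa=(\Lambda\pi-e_0)\bar\kappa,$$

where $\pi\in[0,1]$ is the calibration multiplier and $e_0$ is a subgradient of $R$ in $\bar\kappa$. Both $e_0$ and $c\cdot H$ are bounded independently of $\rho$ and $\Lambda$, while $\rho^2/16\le\|w\|^2\le4\rho^2$. Hence $A>0$ and $0<\pi<1$. So at the limit $v\parallel w$ and $\bar\kappa=\chi=1$.

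Return to the unit kept by peak $i$. By (12), $e^t\|z\|\to\infty$, so (8) gives $\|V_j\|/\|u_j\|\to1$. By (7), $e^tV_j$ is a constant vector plus an integral of positive multiples of $\sigma_i\hat w$, and $\hat w$ converges. Hence $b/\|V_j\|\to1$. Since $\tau\le\|u_j\|$, we obtain $\liminf b/\tau\ge1$.

By (11), $r_i\cdot\xi_j=\eta_t(r_i)$. Thus

$$\frac d{dt}\log\tau=\chi\,\frac b\tau\,\sigma_i\eta_t(r_i)-1+O(\Delta),\qquad |\sigma_i\eta_t(r_i)-1|\le\varepsilon .$$

Since $\tau$ is bounded above, the time average of $\sigma_i\eta_t(r_i)$ has limit superior at most $1$. Multiply by $|f_i|$ and sum over $i$. This shows that the time average of $c\cdot F$ has limit superior at most $N_*$. By (8), the time average of $c\cdot H$ tends to $\frac12\|Z_\infty\|^2$. Averaging (10) therefore gives

$$R(1,H_\infty)+\Big(\tfrac12\|Z_\infty\|^2-\Gamma\cdot H_\infty\Big)\le0 .$$

The first term is nonnegative by (6). The second is nonnegative because the path norm of $H_\infty$ lies between $\Gamma\cdot H_\infty$ and $\frac12\|Z_\infty\|^2$. So both vanish. Thus $H_\infty=F$ on $X$, and $H_\infty$ has path norm $N_*$. Since $F$ is norm-determined, $H_\infty=F$ on $D$. Lem. 7 completes the proof. ∎

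### A.5 Proofs of Propositions 5 and 6

*Proof of Prop. 5.* **Part 1.** Let $X$ be the set of triples at which the loss evaluates $G$. The instances are tie-free, so $X\subset D^\circ$. Let $H$ agree with $F$ on $X$ and have the least possible path norm $N$. Take $k$ large enough to hold $H$.

A global minimizer has $G=\kappa F$ on $D$, so

$$\tfrac12(\|V\|^2+\|U\|^2)\ge\frac{\kappa N}{\|w\|\|v\|}.$$

Replace its update by balanced units that realize $G=\kappa H$, with $V_j\parallel w$ and $u_j$ in the range of $J_v$. These units attain the bound and leave the loss unchanged. The result is again a global minimizer, so it executes $F$. Hence $H=F$ on $D$.

**Part 2.** Assume $\|r_i\|=1$ and $f_i\neq 0$. On each plane $r_i^\perp$, choose three points $x_{i1},x_{i2},x_{i3}$ in the interior of $D$. Choose them in general position, so that any three chosen points are linearly independent unless they share the index $i$. For small $h>0$, let $X$ consist of the points $x_{il}$ and $x_{il}\pm hr_i$. Define

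$$\Gamma_i\cdot H=\frac1{3h}\sum_{l=1}^3\big(H(x_{il}+hr_i)+H(x_{il}-hr_i)-2H(x_{il})\big).$$

On the function $x\mapsto[n\cdot x]_+$, this functional takes the value

$$\eta_i(n)=\frac13\sum_l\Big[\,|n\cdot r_i|-\frac{|n\cdot x_{il}|}h\Big]_+ .$$

Let $n$ be a unit vector. For small $h$, the terms with three independent points $x_{il}$ cannot all be nonzero. So, over all $i$ and $l$, either at most two terms are nonzero, or the nonzero terms are exactly the three with one index $i$. Hence $\eta=\sum_i\operatorname{sign}(f_i)\eta_i$ satisfies $|\eta(n)|\le1$, with equality only at $n=\pm r_i$. Also $\eta_i(\pm r_{i'})$ equals $1$ if $i=i'$ and $0$ otherwise.

Let $H=\sum_jo_j[n_j\cdot x]_+$ agree with $F$ on $X$ and have least path norm. Then

$$\sum_j|o_j|\|n_j\|\le\sum_i|f_i|=\sum_jo_j\eta(n_j),$$

so each nonzero unit is parallel to some $\pm r_i$. Thus $H-F$ is a linear function plus a combination of the functions $[r_i\cdot x]_+$. Applying each $\Gamma_i$ shows that the combination is zero. The linear function vanishes because $X$ spans $\mathbb R^3$.

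**Part 3.** On the slice $x_1=1$, bias-free networks are ordinary ReLU networks in two variables. So some network approximates $F+\varepsilon x_1$ to within $\varepsilon/2$ there.

Units whose planes miss the interior of $D$ are linear on $D$. Their sum is a combination of three functions $r\cdot x=[r\cdot x]_+-[-r\cdot x]_+$ whose planes meet the interior. A small perturbation then makes all planes distinct. The resulting rule is proper, and it is norm-determined by Part 2. ∎

*Proof of Prop. 6.* On at most three points the loss does not involve $V$ or $U$. So both vanish at a stationary point, and $G=0$.

For $\lambda=0$, let $F'=F+\varepsilon x_1$, which is also admissible. For small $\varepsilon$, it produces the same merge sequences as $F$ on the training set. A network that executes $F'$ with large $\kappa$ therefore has zero loss. Choose $x\in D^\circ$ with $F(x)>x_3$, let $y=x+(1,0,0)$, and choose $s$ with $F(x)<s<F'(x)$. On $I(x,y,s)$, the rule $F$ returns $((12)3)4$, while the network returns $(12)(34)$. ∎
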